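# The worst-case size of Recurrent Neural Networks for versatile shifts, up to an additive constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Versatile shifts, and the nonlinear dynamical automata obtained from them by Gödelization, give a transparent route from symbolic rules to recurrent neural networks. The known mapping spends $2mn+m+n+3$ units on a table of $m\times n$ rules. Here we determine the worst-case number of ramp and Heaviside units up to an additive constant. We first show that $2\sqrt{mn}+O(1)$ units simulate any such shift exactly, with an absolute constant number of network updates per symbolic step. For an automaton on an arbitrary $m\times n$ grid, $\sqrt{4mn+m+n}+O(1)$ units suffice. We then prove that no fixed number of updates improves either count by more than an additive constant. The first lower bound holds for every encoding with an affine read-out, and the second when two units hold the state of the automaton. Finally, we consider one update per step, with a piecewise affine encoding of polynomially many pieces. The worst-case size for nonlinear dynamical automata then lies between $\Omega(mn/\log mn)$ and $6mn$. We illustrate the results with two examples: i) square rule tables, and ii) automata with several stacks.

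## 1. Introduction

How many neurons a symbolic computation requires has been asked since McCulloch and Pitts (1943) built logic from threshold units. Siegelmann and Sontag (1995) showed that a finite recurrent artificial neural network (R-ANN) can simulate any Turing machine, and Moore (1991) represented such machines as piecewise affine maps of the square. Carmantini, beim Graben, Desroches and Rodrigues (2017) joined these approaches. Their versatile shift (VS) rewrites the words on the two sides of a dot, and its Gödelization is a nonlinear dynamical automaton (NDA). Their main result maps an NDA with $m\times n$ cells to a three-layer R-ANN with

$$
n_{\text{units}}=2+m+n+2mn+1 \tag{1}
$$

units, one sweep through the layers performing one symbolic step. Later work on neural automata builds on this architecture (Uria-Albizuri et al., 2023), and we know of no smaller published count for general VSs or NDA.

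Smaller networks are known for other tasks. For a finite automaton with $k$ states and binary input, Alon et al. (1991) used $O(k^{3/4})$ threshold units. Horne and Hush (1993) used $O(\sqrt k)$ with a constant delay per symbol. For Turing machines, Chung and Siegelmann (2021) need three updates per step and a number of units linear in the machine table. Constant size or width is possible when the work per step grows with the machine (Indyk, 1995; Bournez et al., 2026). In the feedforward setting, Daubechies et al. (2022) represent continuous piecewise affine functions of one variable with $k$ breakpoints by $O(\sqrt k)$ units, and Zanotti (2025) gives networks of linear size for continuous functions on the plane. An NDA is discontinuous and has four independent coefficients in each cell, and these results do not determine its cost.

The present work shows that the worst-case cost of a VS, at a constant number of updates per step, is

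$$
n_{\text{units}}=2\sqrt{mn}+O(1). \tag{2}
$$

The upper bound keeps the activation functions, the Gödel encoding and the exact commutation property of Carmantini et al. The lower bound is $2\sqrt{mn}-2$. It holds for every fixed delay and every encoding with an affine read-out. Our network takes more updates per step than theirs, so we also study short delays. Their own three layers need only $3(m+n)-1$ units, counting a bias unit. With a single synchronous update per step and an encoding of polynomially many affine pieces, some NDA need almost $mn$ units.

The construction stores the rule table in the synapses of one fully connected bank of units, with one coefficient per synapse. To lose only an additive constant, we cannot afford separate units to recognize the cells or decode addresses. We therefore make the bank do these jobs too, under the direction of a controller of fixed size.

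Several ingredients are known. Two-stage table look-up goes back to threshold circuit synthesis (Lupanov, 1973) and underlies the square-root bounds above. Folding layers into one repeated block is also familiar (Zhang et al., 2023), as are addressing an integer $p$ through the pair $(p,p^2)$ and handling jumps with shifted grids (Yarotsky, 2018). Our lower bounds use the classical counting of independent parameters (Bürgisser et al., 1997) and adapt the rational-span method of Shoup and Smolensky (1997).

| Abbreviation | Meaning |
|---|---|
| BSL | Branch selection layer |
| LTL | Linear transformation layer |
| MCL | Machine configuration layer |
| NDA | Nonlinear dynamical automaton |
| R-ANN | Recurrent artificial neural network |
| VS | Versatile shift |

**Table 1.** Abbreviations.

## 2. Methods

We first fix the symbolic and neural models. We then introduce short programs that use one shared matrix, and map them to networks. Lastly, we write the routines that select a branch of an NDA and apply it.

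### 2.1. Symbolic Dynamics on the Unit Square

#### 2.1.1. Nonlinear Dynamical Automata

Let $X=[0,1)^2$, and take grid points $0=\xi_0<\dots<\xi_m=1$ and $0=\eta_0<\dots<\eta_n=1$. The intervals $I_i=[\xi_i,\xi_{i+1})$ and $J_j=[\eta_j,\eta_{j+1})$ define $N=mn$ cells $D^{i,j}=I_i\times J_j$. An NDA is a map $\Phi:X\to X$ with

$$
\Phi(x,y)=\big(\lambda_x^{i,j}x+a_x^{i,j},\ \lambda_y^{i,j}y+a_y^{i,j}\big)\qquad\text{on }D^{i,j}. \tag{3}
$$

The grid is *uniform* if $\xi_i=i/m$ and $\eta_j=j/n$.

#### 2.1.2. Versatile Shifts

A dotted sequence consists of two infinite sequences, read outward from a dot. We allow the two sides to have their own alphabets, of sizes $g_\alpha,g_\beta\ge2$. A VS inspects the first $k_\alpha$ symbols on the left and the first $k_\beta$ on the right, which form its domain of dependence. It replaces these two words by two words of arbitrary lengths, according to a table with $m=g_\alpha^{k_\alpha}$ rows and $n=g_\beta^{k_\beta}$ columns. Any movement of the dot is absorbed into the replacement words. We take the domain of dependence large enough for this, as is needed for the Gödelization to be affine on each cell.

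The Gödel code of a word or sequence over $\{0,\dots,g-1\}$ is $\psi(d_1d_2\ldots)=\sum_k d_kg^{-k}$. As usual, we exclude sequences ending in an infinite run of the largest digit, so that dotted sequences correspond bijectively to points of $X$. A rule that writes the word $w$ on the left acts on its cell by

$$
x\mapsto\psi(w)+g_\alpha^{-|w|}(mx-i), \tag{4}
$$

and likewise on the right. We therefore identify a VS with an NDA on the uniform $m\times n$ grid. The refined encoding of Carmantini et al., with a separate radix for the machine state, also gives a uniform grid.

### 2.2. Networks and Simulation

An R-ANN with $U$ units is the synchronous update

$$
\zeta(z)_k=f_k\Big(\sum_l W_{kl}z_l+b_k\Big),\qquad z\in\mathbb R^U.
$$

Each $f_k$ is the ramp $R(u)=\max(u,0)$ or the Heaviside function $H$, which is $1$ for $u\ge0$ and $0$ otherwise. Biases are intrinsic, so one unit should be added to our counts when comparing them with (1).

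The network *simulates* $\Phi$ *with delay* $\tau$ if there are an encoding $\rho:X\to\mathbb R^U$ and an affine read-out $\pi:\mathbb R^U\to\mathbb R^2$ such that

$$
\pi\circ\zeta^{t\tau}\circ\rho=\Phi^t\qquad\text{for all }t\ge0.
$$

The encoding is arbitrary unless we say otherwise. It has *at most $\nu$ pieces* if there are $\nu$ affine maps such that, at every point, $\rho$ agrees with one of them.

The simulation is *direct* if, for a fixed vector $z^\circ$,

$$
\rho(x,y)=(x,y,z^\circ)\qquad\text{and}\qquad\zeta^\tau\circ\rho=\rho\circ\Phi .
$$

The first two units, $c_x$ and $c_y$, then form the machine configuration layer (MCL).

### 2.3. Mapping Programs to R-ANNs

Fix $K\ge2$ and a real $K\times K$ matrix $A$, with indices starting at $0$. A *program* begins with the variables $x,y$ and creates one new variable per instruction. A *form* is an affine function, with constant coefficients, of the variables created so far. There are two types of instruction:

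$$
\text{(I)}\quad R(\ell)\ \text{ or }\ H(\ell),\qquad\qquad
\text{(II)}\quad \sum_{k=0}^{K-1}c_k\,R\Big(\ell'_k+\sum_{l=0}^{K-1}A_{kl}R(\ell_l)\Big).
$$

The forms $\ell,\ell_l,\ell'_k$ and the constants $c_k$ may change between instructions, but $A$ may not. The output is a pair of forms. By induction, every variable is bounded on $X$.

**Lemma 1.** *If a program with $s\ge1$ instructions computes $\Phi:X\to X$, then an R-ANN with at most $K+(3s+1)(s+3)$ units simulates $\Phi$ directly with delay $3s+1$.*

*Proof.* The *bank* consists of ramp units $v_0,\dots,v_{K-1}$ with zero bias and weight $A_{kl}$ from $v_l$ to $v_k$. The *controller* is a ring of groups $G_0,\dots,G_{3s}$, with $G_{3s+1}=G_0$. Group $G_t$ has a Heaviside *clock* unit and one *register* for each of $x$, $y$ and the first $\lfloor t/3\rfloor$ created variables. This gives the stated count.

A register stores its variable plus a constant offset. For a variable of type (II), the offset makes the stored value nonnegative. For the other variables it is zero. Registers are ramp units, except that the first register of a variable $H(\ell)$ is a Heaviside unit. The registers of $G_0$ are $c_x,c_y$. In $z^\circ$, the clock of $G_0$ is $1$ and everything else is $0$.

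Call a group *active* if its clock is $1$ and its registers are correct. An active group can send any form in its variables to any unit, with the clock supplying the constant term. A group whose units are all zero sends nothing.

Every unit of $G_{t+1}$ has bias $-h$ and receives an additional weight $h$ from the clock of $G_t$. For $t<3s$, each register of $G_t$ is copied to the corresponding register of $G_{t+1}$. The units $c_x,c_y$ receive the output forms from $G_{3s}$. For $t=3r$, instruction $r+1$ is wired as follows.

- For type (I), the new register in $G_{t+3}$ receives $\ell$ from $G_{t+2}$.
- For type (II), each $v_k$ receives $\ell_k$ from $G_t$, $\ell'_k$ from $G_{t+1}$, and $-h$ from the clock of $G_{t+2}$. The new register in $G_{t+3}$ receives $\sum_kc_kv_k$ from the bank and its offset from $G_{t+2}$.

During a type (II) instruction, the intended bank states at times $t+1$ and $t+2$ are

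$$
v_k=R(\ell_k)\qquad\text{and}\qquad v_k=R\Big(\ell'_k+\sum_lA_{kl}R(\ell_l)\Big).
$$

At all other times the intended state is zero. These states are bounded and do not depend on $h$. Choose $h>0$ larger than every $|\sum_lA_{kl}v_l|$ and every $|\sum_kc_kv_k|$, over all intended states and the coefficient vectors of all instructions.

Suppose that at time $t$ the group $G_t$ is active, the other groups are zero, and the bank is in its intended state. In $G_{t+1}$ the bias is cancelled, so the clock becomes $H(0)=1$ and the registers become correct. Every other controller unit receives its bias $-h$ and at most a bank contribution smaller than $h$, so it becomes zero. The bank follows the two displayed states during a type (II) instruction and is then erased by the input $-h$. At other times it is zero and receives nothing.

The supposition therefore holds at time $t+1$. Since the outputs are nonnegative, the state at time $3s+1$ is $\rho(\Phi(x,y))$. ∎

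### 2.4. Routines on the Bank

We say that a routine *computes* a quantity if that quantity is a form afterwards.

#### 2.4.1. Integer Parts

A continuous piecewise affine function with at most $K$ breakpoints $u_k$ is an affine function plus $\sum_kc_kR(u-u_k)$. One instruction of type (II), with all $\ell_l=0$, therefore computes it. In particular, linear interpolation computes $p^2$ in one instruction from an integer $p\in[0,K)$. After that, $(p-l)^2$ is a form for every constant $l$.

The integer part has many jumps, but two Heaviside instructions produce all of them.

**Lemma 2.** *For a form $u$ with values in $[0,K)$, five instructions compute $\lfloor u\rfloor$. For values in $[0,K^2)$, ten suffice.*

*Proof.* Let $\Lambda(u)\in[0,1]$ be the distance from $u$ to the nearest even integer. Two instructions compute $\Lambda(u)$ and $\Lambda(u+\frac12)$. Two more compute

$$
e=H\big(\Lambda(u+\tfrac12)-\tfrac12\big),\qquad e\Lambda(u)=R\big(\Lambda(u)+e-1\big).
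$$

Consider the form $r=u+\Lambda(u)-1+e-2e\Lambda(u)$. If $u\in[2k,2k+1]$ for an integer $k$, then $e=1$ and $r=2k$. If $u\in(2k-1,2k)$, then $e=0$ and $r=2k-1$. In both cases $r$ is an integer with $r\le u\le r+1$. Hence $\lfloor u\rfloor=r+H(u-r-1)$.

For the larger range, compute $p=\lfloor u/K\rfloor$ and then $\lfloor u\rfloor=pK+\lfloor u-pK\rfloor$. ∎

#### 2.4.2. Linear Transformation

Number the entries of $A$ by columns, writing $A[pK+q]=A_{qp}$ for $0\le p,q<K$.

**Lemma 3.** *For an integer-valued form $r\in[0,K^2)$ and a form $u\in[0,1]$, eight instructions compute $A[r]\,u$.*

*Proof.* Five instructions give $p=\lfloor r/K\rfloor$ and $q=r-pK$, and two give $p^2$ and $q^2$. Take $M\ge\max|A_{kl}|$ and use type (II) with

$$
\ell_l=u-(p-l)^2,\qquad \ell'_k=M-2M(q-k)^2,\qquad c_k=1 .
$$

Then $R(\ell_l)$ is $u$ for $l=p$ and zero otherwise. The outer ramp has argument $\ell'_k+A_{kp}u$. This is nonpositive for $k\ne q$, and equals $M+A_{qp}u\ge0$ for $k=q$. The result is $M+A[r]u$. ∎

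#### 2.4.3. Branch Selection

On a uniform grid, Lemma 2 finds the cell. On a general grid, we store the grid points in $A$ as well. Extend them by $\xi_i=1+i-m$ for $i>m$.

**Lemma 4.** *Suppose that $\lceil m/K\rceil$ consecutive columns of $A$, starting at column $p_0$, hold the entries $A_{k,p_0+p}=-\xi_{pK+k}$. Then fifteen instructions compute the index $i$ with $x\in I_i$.*

*Proof.* Let $\varepsilon$ be the smallest gap between grid points, and put

$$
S(u)=\big(R(u+\varepsilon)-R(u)\big)/\varepsilon .
$$

This is $1$ for $u\ge0$, is $0$ for $u\le-\varepsilon$, and lies strictly between these values otherwise. At most one grid point lies in $(x,x+\varepsilon)$. Thus, for every finite index set $E$,

$$
\Big\lfloor\sum_{k\in E}S(x-\xi_k)\Big\rfloor=\#\{k\in E:\xi_k\le x\}. \tag{5}
$$

First let $E$ be the set of positive multiples of $K$ below $m$. It has fewer than $K$ elements. Two instructions compute the sum, and five compute its integer part, which is $p=\lfloor i/K\rfloor$.

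Next let $E=\{pK+1,\dots,pK+K-1\}$. One instruction computes $p^2$. Use type (II) with $\ell_l=1-(p_0+p-l)^2$, with $c_0=0$, and with $c_k=1/\varepsilon$ for $k\ge1$. Its inner sum equals $-\xi_{pK+k}$. Run it once with $\ell'_k=x+\varepsilon$ and once with $\ell'_k=x$. The difference is the sum in (5), and five more instructions give its integer part $i-pK$. ∎

## 3. Results

The routines combine into the following replacement for (1).

**Theorem 1.** *There are absolute constants $C$ and $\tau_0$ such that every NDA with $m\times n$ cells is simulated directly, with delay at most $\tau_0$, by an R-ANN with*

$$
U\le\sqrt{4mn+m+n}+C
$$

*units. On a uniform grid, and in particular for every VS,*

$$
U\le2\sqrt{mn}+C
$$

*units suffice. The weights are rational if the coefficients and grid points are rational.*

*Proof.* Store $\lambda_x^{i,j},a_x^{i,j},\lambda_y^{i,j},a_y^{i,j}$ at the four consecutive positions of $A$ starting at $4(in+j)$. Once $i$ and $j$ are known, four applications of Lemma 3, with $u=x,1,y,1$, compute (3). They take $32$ instructions.

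On a uniform grid, take $K=\lceil2\sqrt{mn}\rceil$. Lemma 2 computes $i=\lfloor mx\rfloor$ and $j=\lfloor ny\rfloor$ in $20$ instructions.

On a general grid, put $P=4mn+m+n$ and $K=\lceil\sqrt P\rceil+2$. Since $P\ge6$, we have $K(K-3)\ge(\sqrt P+2)(\sqrt P-1)\ge P$. Hence

$$
\lceil4mn/K\rceil+\lceil m/K\rceil+\lceil n/K\rceil<P/K+3\le K .
$$

The coefficients and the two lists of grid points therefore fit in separate columns. Lemma 4 computes $i$ and $j$ in $30$ instructions.

In both cases $s\le62$, so Lemma 1 gives the theorem with $\tau_0=187$ and $C=187\cdot65+3$. For rational data, all auxiliary constants can be chosen rational. ∎

### 3.1. Optimality

Call a function *piecewise Lipschitz* if $\mathbb R$ is a countable union of sets on each of which it is Lipschitz. This includes $H$, $R$ and every continuously differentiable function.

**Theorem 2.**

*(a) For every $\tau$, every pair of alphabets and every domain of dependence, there is a VS for which each simulation with delay at most $\tau$, through any encoding, has*

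$$
U>2\sqrt{mn}-2 .
$$

*(b) Fix a countable family of piecewise Lipschitz activation functions. For all $m,n$, some NDA with real coefficients on the uniform grid requires $U>2\sqrt{mn}-2$ at every delay and through any encoding, even if the units may use these functions.*

*(c) If the $4mn+m+n-2$ coefficients and interior grid points of an NDA are algebraically independent over $\mathbb Q$, as they are for almost every NDA, then every direct simulation, at any delay, has*

$$
U>\sqrt{4mn+m+n}-1 .
$$

*Proof.* An arbitrary encoding can hide information in each initial state. For (a) and (b), we therefore force a single orbit to use the whole table.

Number the cells $c=0,\dots,N-1$ cyclically, beginning with $D^{0,0}$. In $D^{i,j}$ use the local coordinates $\bar x=mx-i$ and $\bar y=ny-j$. Consider the maps that send cell $c$ into cell $c+1$ by

$$
\bar x\mapsto\mu_c\bar x+\gamma_c,\qquad \bar y\mapsto\mu'_c\bar y+\gamma'_c . \tag{6}
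$$

These are NDA whenever each of the $2N$ pairs of parameters satisfies $\mu>0$, $\gamma\ge0$ and $\mu+\gamma\le1$.

Start at $\bar x_0=\bar y_0=0$ and apply (6) for two full cycles. Listing $(\bar x_t,\bar y_t)$ for $1\le t\le2N$ defines a polynomial map $\mathcal O:\mathbb R^{4N}\to\mathbb R^{4N}$ of the parameters. The equations

$$
\bar x_{c+1}=\mu_c\bar x_c+\gamma_c,\qquad \bar x_{N+c+1}=\mu_c\bar x_{N+c}+\gamma_c
$$

can be solved for $\mu_c,\gamma_c$ whenever $\bar x_c\ne\bar x_{N+c}$, and likewise for $\bar y$. Thus the image of $\mathcal O$ has nonempty interior.

Now suppose $U\le2\sqrt N-2$. The weights, the biases, the initial state $\rho(0,0)$ and the read-out together form a vector $\theta$ with

$$
U^2+4U+2=(U+2)^2-2<4N
$$

coordinates. We express the first $2N$ read-outs after time zero in the local coordinates of the prescribed cells.

(a) Fix $U$, the activations, the delay, and the sign of each unit's input at each of the first $2N\tau$ updates. There are finitely many such choices. Under each, the $4N$ read-out values are polynomials in $\theta$. They outnumber the variables, so they satisfy a nonzero polynomial relation. Let $Q$ be the product of these relations. Then $Q$ vanishes on every orbit segment that such a network can produce. Since the image of $\mathcal O$ has interior, $Q\circ\mathcal O$ is a nonzero polynomial.

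Let the rule of cell $c$ write, on the left, the left word of cell $c+1$ followed by an arbitrary word of length $L$. Do the same independently on the right. By (4), this VS has the form (6), and each parameter pair can be any point of

$$
\Sigma_g=\{(g^{-L},kg^{-L}):L\ge0,\ 0\le k<g^L\},
$$

where $k,L$ are integers and $g$ is the size of the relevant alphabet.

A polynomial of degree $\delta$ vanishing on $\Sigma_g$ vanishes on every line $\mu=g^{-L}$ with $g^L>\delta$, so it is zero. Applying this to one pair of variables at a time shows that $Q\circ\mathcal O$ is nonzero at some choice of the words. None of the networks under consideration simulates that VS.

(b) Fix $U$, the activations, the delay, an integer bound on $\|\theta\|$, and the Lipschitz piece used by each unit at each update of the $2N$ steps. There are countably many choices. On the set of $\theta$ consistent with one choice, induction shows that the network states are bounded Lipschitz functions of $\theta$. A Lipschitz image of a subset of a lower-dimensional space has measure zero in $\mathbb R^{4N}$. The producible orbit segments therefore form a null set.

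By Sard's theorem, the Jacobian determinant of $\mathcal O$ is a nonzero polynomial. It is thus nonzero at some interior point of the set of admissible parameters. By the inverse function theorem, the orbit segments of the NDA (6) contain an open set. One of them is not producible.

(c) Let $F$ be the field generated over $\mathbb Q$ by the weights, the biases and $z^\circ$. Its transcendence degree is at most $U^2+2U-2$.

For each $t$ there are finitely many lines, with equations over $F$, such that $\zeta^t\circ\rho$ is affine over $F$ on every component of their complement. Indeed, on each component every unit's next input is either constant or vanishes exactly on a line over $F$. Adding these lines gives the induction step.

Take $t=\tau$. Each cell meets some component in an open set, so its four coefficients lie in $F$. Adjacent branches are different affine maps, so each interior grid line must be one of the finitely many lines. Hence all $\xi_i$ and $\eta_j$ lie in $F$. It follows that $U^2+2U-2\ge4mn+m+n-2$, which gives the bound. ∎

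### 3.2. Short Delays

The next result shows that the delay in Theorem 1 cannot be lowered to one, even with piecewise affine encodings of polynomially many pieces.

**Theorem 3.** *Let $N=mn\ge2$.*

*(a) Every NDA with $m\times n$ cells is simulated with delay one by fewer than $6N$ units, through an encoding that is affine on each cell.*

*(b) For every $\nu\ge1$ there is an NDA with rational coefficients on the uniform $m\times n$ grid for which each simulation with delay one, through an encoding with at most $\nu$ pieces, has*

$$
U\ge\frac{N}{\mathrm e\,\lceil\ln(\nu N)\rceil}.
$$

*Proof.* (a) We select the next cell during the same update in which the current branch is applied. Take ramp units $t_x^{i,j}$ for all cells, and Heaviside units $b^\sigma_{k,j}$ for $1\le k<m$, $0\le j<n$ and $\sigma=\pm1$. Take corresponding units with the axes exchanged. The total is less than $6N$.

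A state *represents* $(x,y)$ if

$$
\sum_{i,j}t_x^{i,j}=x,\qquad \sum_{j,\sigma}b^\sigma_{k,j}=H(x-\xi_k)\quad(1\le k<m),
$$

and the corresponding equations hold for $y$. Such a state can be chosen affinely on each cell, by placing each value in the first unit of its sum. The coordinates $x,y$, and the indicators $e_i$ of $x\in I_i$ and $e'_j$ of $y\in J_j$, are fixed affine functions of any representing state.

Let $\sigma_{ij}$ be the sign of $\lambda_x^{i,j}$, taken as $+1$ if the slope is zero. Choose $\vartheta_{ijk}$ so that, for $x\in[0,1)$,

$$
\lambda_x^{i,j}x+a_x^{i,j}\ge\xi_k\iff\sigma_{ij}x\ge\vartheta_{ijk}.
$$

For a zero slope, one of the values $0$ and $1$ works. With $h$ sufficiently large, use the updates

$$
\begin{aligned}
t_x^{i,j}&\leftarrow R\big(\lambda_x^{i,j}x+a_x^{i,j}-h(2-e_i-e'_j)\big),\\
b^\sigma_{k,j}&\leftarrow H\Big(\sigma x-\sum_i\vartheta_{ijk}e_i-h\Big(2-e'_j-\sum_{i:\,\sigma_{ij}=\sigma}e_i\Big)\Big),
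\end{aligned}
$$

and their counterparts for $y$. The first line is the gating used by Carmantini et al., and leaves only the current cell uninhibited. In the second line exactly one pair $(j,\sigma)$ is uninhibited, and its unit tests whether the new $x$ is at least $\xi_k$. The new state therefore represents $\Phi(x,y)$.

(b) Put $T=\lceil\ln(\nu N)\rceil$ and $B=\binom{N+T-1}{T}$. Consider the NDA

$$
\Phi(x,y)=\big(\lambda_{ij}(x-i/m),\ ny-j\big)\quad\text{on }D^{i,j},\qquad 0<\lambda_{ij}\le m .
$$

When all $\lambda_{ij}=m$, every sequence of $T$ cells is followed by some orbit through the interiors of those cells. By continuity, when the $\lambda_{ij}$ are close enough to $m$, each such sequence is followed by an open set of initial points.

Choose rational $\lambda_{ij}$ in this range that annul no nonzero integer polynomial of degree $T$ with coefficients at most $B!$ in absolute value. This is possible because there are finitely many such polynomials. Each of the $B$ monomials of degree $T$ in the $\lambda_{ij}$ is then the coefficient of $x$ in the first coordinate of $\Phi^T$ on some open set.

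Take a simulation with delay one. Divide such an open set according to the piece $\rho_p$ of the encoding and the signs of all inputs during $T$ updates. One of the finitely many parts is not contained in a line. Comparing affine functions on that part shows that the monomial equals

$$
\pi_x\,\Delta_TW\cdots\Delta_1W\,\partial_x\rho_p .
$$

Here $\pi_x$ is the linear part of the first read-out, and $\Delta_t$ is the diagonal $0$–$1$ matrix marking the ramp units with positive input at update $t$. Expanding the product writes the monomial as a subset sum of the numbers

$$
(\pi_x)_{k_T}W_{k_Tk_{T-1}}\cdots W_{k_1k_0}(\partial_x\rho_p)_{k_0}.
$$

This list is indexed by $(p,k_0,\dots,k_T)$. It has at most $\nu U^{T+1}$ entries and is the same for all monomials.

If $B>\nu U^{T+1}$, the incidence vectors of the $B$ subsets are linearly dependent. Cramer's rule gives a nontrivial integer relation with coefficients at most $B!$ in absolute value. The monomials satisfy the same relation, contrary to the choice of the $\lambda_{ij}$. Hence

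$$
(N/T)^T\le B\le\nu U^{T+1}.
$$

If $U>N$ there is nothing to prove. Otherwise the right side is at most $\nu NU^T\le(\mathrm eU)^T$, and $U\ge N/(\mathrm eT)$. ∎

We also consider the original layered architecture. In a *three-layer network*, a branch selection layer (BSL) reads the two MCL units, a linear transformation layer (LTL) reads the MCL and the BSL, and the MCL then reads the LTL. One sweep must compute $\Phi$. We allow ramp and Heaviside units in every layer.

**Theorem 4.** *Every NDA with $m\times n$ cells is computed by a three-layer network with $3(m+n)-2$ units, and on every grid some NDA needs at least $m+n$. The same $3(m+n)-2$ units give a simulation with delay two, through an encoding that is affine on each cell.*

*Proof.* Put $H(x-\xi_i)$ and $R(x-\xi_i)$ in the BSL for $1\le i<m$, together with the corresponding units for $y$. The functions of $x$ in this list, along with $1$ and $x$, span all functions that are affine on each $I_i$. In particular they span

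$$
F_j(x)=\lambda_x^{i,j}x+a_x^{i,j}\quad(x\in I_i),
$$

which takes values in $[0,1)$. The indicator $e'_j$ of $y\in J_j$ is also affine in the BSL. Give the LTL the $n$ units $R(F_j(x)+e'_j-1)$, whose sum is the new $x$. Another $m$ units give the new $y$. The total is $2+2(m+n-2)+m+n$.

For delay two, let the BSL read these two sums directly from the LTL, so that it is updated together with the MCL. Initialize both layers with their values at $(x,y)$.

For the lower bound, let $\Phi(x,y)$ be $(x,y)/2$ when $i+j$ is even and $(x,y)/3$ otherwise. The unit $c_y$ must be a ramp, and its input equals its output when $y>0$. Across an interior line $x=\xi_i$, this input jumps by $\pm y/6$.

Suppose that no Heaviside unit of the BSL switches along this line. Then the BSL is continuous at all but finitely many of its points. At the points of continuity, the ramp units of the LTL do not jump and its Heaviside units jump by $0$ or $\pm1$. The jump of the input to $c_y$ would take only finitely many values, a contradiction. Horizontal lines are treated in the same way with $c_x$. Thus the $m+n-2$ interior lines each need a BSL unit, in addition to the two MCL units. ∎

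### 3.3. Example 1: Square Rule Tables

A VS that inspects equally long words over one alphabet on both sides has $m=n$. Table 2 collects the bounds for NDA on the resulting uniform grid. Up to an additive constant, the whole network of Theorem 1 is as large as the BSL alone in (1).

| Schedule | Sufficient | Necessary in the worst case |
|---|---|---|
| Three layers, Carmantini et al. | $2n^2+2n+2$ | |
| Three layers, Theorem 4 | $6n-2$ | $2n$ |
| Delay one, polynomially many encoding pieces | $6n^2$ | $\Omega(n^2/\log n)$ |
| Delay at most $\tau$, for any $\tau\ge\tau_0$ | $2n+C$ | $2n-1$ |

**Table 2.** Units for the uniform $n\times n$ grid, without a bias unit.

### 3.4. Example 2: Automata with Several Stacks

Carmantini et al. suggest treating several stacks through NDA on $[0,1)^d$. Let axis $r$ have $m_r$ intervals, and let each of the $N=\prod_rm_r$ cells transform each coordinate by its own affine function of that coordinate. There are $P=2dN+\sum_r(m_r-1)$ parameters.

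Take $K=\lceil\sqrt{P+d}\rceil+d+1$. The coefficients and grid points occupy fewer than $(P+d)/K+d+1\le K$ columns. We apply Lemma 4 once per axis and Lemma 3 twice per coordinate, for $31d$ instructions. Lemma 1 gives a direct simulation with delay $93d+1$ and

$$
U\le\sqrt P+O(d^2).
$$

For algebraically independent parameters, the proof of Theorem 2(c), with hyperplanes in place of lines, gives $U^2+2U-d\ge P$. Hence $U>\sqrt P-1$. The worst-case size of a direct simulation is thus determined up to an additive constant in every fixed dimension.

## 4. Discussion and Outlook

We have reduced the number of units needed for a VS with $m\times n$ rules from $2mn+m+n+3$ to $2\sqrt{mn}+O(1)$, at an absolute constant delay. No fixed delay and no encoding with an affine read-out can improve this worst-case count by more than an additive constant.

The mapping remains transparent. Two units hold the Gödel code, and every coefficient of every rule is literally the weight of one synapse in the bank. In the original architecture a rule occupies a pair of units, whereas here it occupies four synapses. Since $U$ units carry about $U^2$ synapses, this accounts for both the square root and the factor $2$.

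There are three limitations. First, we have not optimized $C$ and $\tau_0$, and Theorem 4 gives the better network for small tables. Its count, with a bias unit, is below (1) for all $m,n$, by $2(m-1)(n-1)+2$. Second, the lower bounds concern the worst case. The shifts in Theorem 2(a) may write long words, and tables with short words or other structure can have smaller networks. Third, like the original construction, ours assumes exact arithmetic at the cell boundaries.

Two questions remain open: the logarithmic gap in Theorem 3, and the smallest delay at which $2\sqrt{mn}+O(1)$ units suffice.
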